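# Limits of Generative Auto-bidding with Trajectory-Level Evaluation: Near-Tight Rates under Uniform Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative auto-bidders such as AIGB-Pearl search beyond their offline data with an evaluator trained on spend trajectories and their total rewards. Their guarantees rest on Lipschitz continuity and do not vanish as the dataset grows. We determine how far these guarantees can be improved, up to logarithmic factors, for a fixed second-price market with $T$ time steps. We assume $n\ge T$ logged trajectories with independent, uniform per-step spends, and we compare against plans within the logged spend range.

With exact labels, the minimax sub-optimality gap is $(T/n)^{5/3}+1/n$. A *certified* bound on the evaluator's bias at a given plan, meaning one valid for all markets at once on the same logs, has a slower rate with infinitely many phase transitions. This rate starts at $(T/n)^{4/3}$ and changes its exponents at $n=T^{5/2},T^{15/4},T^{39/8},\dots$. The lower bounds cover every method that sees only spend trajectories and total rewards. A pessimistic concave evaluator attains the certified rate.

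## 1 Introduction

Auto-bidding allocates an advertiser's budget over the time steps of a day. AI-generated bidding (AIGB) does this by generating a spend trajectory for a controller to follow (Guo et al., 2024). AIGB-Pearl (Mou et al., 2025) adds an evaluator that predicts the total reward of a trajectory. It trains the planner against this evaluator under KL and Lipschitz constraints, and it bounds both the evaluator's bias and the planner's sub-optimality.

These bounds use one property of the reward, its Lipschitz continuity. A second-price market has more structure, since its reward is a sum of concave functions, one for each time step. However, the evaluator observes only the sum, so a change at one step can be hidden by changes at the others. This happens even without label noise. Existing lower bounds for cumulative rewards under trajectory-level supervision rely on noisy labels and leave exact labels open (Ren & Xie, 2026).

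We therefore ask: *given $n$ spend trajectories and their total rewards, how close to optimal can a planner get, and how much can an evaluator certify?*

We answer both questions for independent uniform logging with $n\ge T$. Our contributions are threefold:

(i) We show that the minimax sub-optimality gap with exact labels is $(T/n)^{5/3}+1/n$ up to logarithms, and we give the additional term caused by Gaussian label noise. Lipschitz continuity alone would require exponentially many trajectories.

(ii) We determine, up to logarithms and for all $n\ge T\ge4$, the best certified evaluator bias from exact labels, at a plan chosen independently of the logs. It has a phase transition at $n=T^{k+2-2^{-k}}$ for every $k\ge1$.

(iii) We show that maximizing a pessimistic concave evaluator attains the same rate against any fixed comparator plan, for all markets at once. No method improves on this by more than logarithmic factors.

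## 2 Preliminaries

Throughout, $n\ge T\ge4$ and $\ell\triangleq\ln n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Problem Statement

As in Theorem 1 of Mou et al. (2025), the impressions of each time step are fixed, and their value-to-price ratios are at most $R_m$. A bid multiplier buys them in decreasing order of this ratio. We allow the marginal impression to be bought fractionally. The reward of a step is then a concave piecewise-linear function of its spend. Conversely, every such function that vanishes at zero and has slopes in $(0,R_m]$ arises from a market with one impression per linear piece.

Write the fraction of the budget spent at step $t$ as $4x_t/(3T)$, with $x_t\in[0,1]$. Even pacing is $x_t=3/4$, and the feasible *plans* are
$$\mathcal K\triangleq\Big\{x\in[0,1]^T:\ \sum_tx_t\le 3T/4\Big\}.$$
We assume that the controller executes a plan exactly.

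**Definition 1 (Market and Gap).** A *market* is a function $f(x)=\sum_{t=1}^Tf_t(x_t)$ in which each $f_t$ is concave, nondecreasing and 1-Lipschitz, with $f_t(0)=0$. Let $\mathcal F$ be the set of markets, and let
$$\mathrm{Gap}(f,x)\triangleq\frac1T\Big(\max_{z\in\mathcal K}f(z)-f(x)\Big).$$

The trajectory quality of Mou et al. is $y=\frac{4R_m}{3T}f$. Our bounds convert to their units on multiplication by $4R_m/3$.

**Offline Setting.** The logged plans $X_1,\dots,X_n$ are independent and uniform on $[0,1]^T$. Their labels are $Y_i=f(X_i)+\sigma\varepsilon_i$, with independent standard Gaussians $\varepsilon_i$ and known $\sigma\ge0$. Exact labels, $\sigma=0$, correspond to the analysis of Mou et al. A *method* is any map, possibly randomized, from $(X_i,Y_i)_{i\le n}$ to a plan $\hat x\in\mathcal K$. Like the planner and evaluator of AIGB-Pearl, it sees neither bids nor per-step rewards.

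A logged plan exceeds the budget with probability at most $e^{-T/8}$, by Hoeffding's inequality. For $n\le e^{T/32}$, conditioning all logs on feasibility therefore changes each expected error below by at most $n^{-3}$.

### 2.2 Guarantees for Generative Auto-bidding

Theorem 2 of Mou et al. bounds the evaluator's bias. Their Theorem 3 bounds the sub-optimality gap by
$$2\delta_D+(1+2k_e)\sqrt T R_m\Big[\sqrt{\delta_M}+\sqrt{\delta_K}+(1+\epsilon)y_mL_p\Big].\tag{1}$$
Here $\delta_D$ is the evaluator's training error and $k_e\sqrt TR_m$ is its Lipschitz constant. The terms $\delta_M,\delta_K$ are KL quantities, $y_m$ is the best logged quality, and $\epsilon>0$ is the extrapolation margin.

The parameter $L_p$ is chosen at least as large as the Wasserstein-Lipschitz constant of the conditional data law $p_D(\cdot|y)$. Kantorovich–Rubinstein duality gives
$$|y_1-y_2|\le\sqrt TR_m\,W_1\big(p_D(\cdot|y_1),p_D(\cdot|y_2)\big).$$
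So once two logged qualities differ, $\sqrt TR_mL_p\ge1$, and Eq. 1 is at least $y_m$ for every $n$.

We measure the room for improvement in two ways. In the first, the market is fixed before the logs are drawn.

**Definition 2 (Minimax Gap).**
$$\mathcal R(n,T,\sigma)\triangleq\inf_{\text{methods}}\ \sup_{f\in\mathcal F}\ \mathbb E\,\mathrm{Gap}(f,\hat x).$$

The bounds of Mou et al. are deterministic: on given logs, they hold for every market that meets their hypotheses. The second measure keeps this requirement.

**Definition 3 (Certified Bias and Certified Gap).** Let $\sigma=0$. For $z\in\mathcal K$, set
$$\mathrm{Bias}(z)\triangleq\frac1{2T}\sup\big\{|f(z)-\tilde f(z)|:\ f,\tilde f\in\mathcal F,\ f(X_i)=\tilde f(X_i)\ \forall i\big\}.$$
The certified bias and the certified gap are
$$\mathcal B(n,T)\triangleq\sup_{z\in\mathcal K}\mathbb E\,\mathrm{Bias}(z),\qquad
\mathcal C(n,T)\triangleq\inf_{\text{methods}}\ \sup_{z\in\mathcal K}\ \mathbb E_X\sup_{f\in\mathcal F}\ \mathbb E_{\hat x}\frac{[f(z)-f(\hat x)]_+}{T}.$$

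$\mathrm{Bias}(z)$ is the smallest normalized error at $z$ that an evaluator can guarantee for all markets on the given logs. No evaluator separates two markets with equal labels, and the midpoint of the consistent values attains the bound. This quantity is known as the radius of information (Traub et al., 1988).

## 3 Main Results

Section 3.1 shows that Lipschitz continuity is insufficient. Section 3.2 gives the minimax gap, and Section 3.3 gives the certified rates.

### 3.1 Planning from Lipschitz Continuity Alone

The following baseline uses the standard device of hiding a random direction (Feige et al., 2011). It is proved in Appendix B.1.

**Theorem 1 (Lipschitz-Only Lower Bound).** *Let $T$ be even. Replace $\mathcal F$ by all functions that vanish at $0$ and are nondecreasing and 1-Lipschitz in each coordinate. Then, with exact labels, every method has worst-case expected gap at least $\frac1{16}\big(1-(n+1)e^{-T/64}\big)$.*

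These functions satisfy the $\sqrt TR_m$-Lipschitz property behind Eq. 1. A bound that vanishes with polynomially many logs must therefore use more of the auction.

### 3.2 Minimax Sub-optimality Gap

**Theorem 2 (Minimax Gap).** *In the setting of Section 2.1, let*
$$\Psi\triangleq\min\Big\{1,\ \Big(\frac Tn\Big)^{5/3}+\frac1n+\Big(\frac{\sigma^2}n\Big)^{1/3}\Big\}.$$
*Then $c\,\ell^{-5/3}\,\Psi\le\mathcal R(n,T,\sigma)\le C\ell\,\Psi$.*

Appendix B.3 contains the proof.

**Theoretical Result Analysis.** With exact labels, reaching a small gap $\varepsilon$ takes $T\varepsilon^{-3/5}+\varepsilon^{-1}$ trajectories, up to logarithms.

Informally, $n$ labels resolve about $n/T$ linear pieces per step. This leaves unresolved variation of height $(T/n)^2$ in each step. Summed over the steps, it acts like label noise of variance $T^5/n^4$, which explains the exponent $5/3$.

**Remark 1.** *If exact per-step rewards were observed, the minimax gap and the certified bias would both be $\Theta(1/n)$. Case 1 of Appendix B.3 still gives the lower bound. For the upper bound, each coordinate of a fixed plan is within expected distance $1/(n+1)$ of a logged spend, and Eq. 4 below applies. For planning, total rewards thus match per-step rewards from $n\approx T^{5/2}$ onward, up to logarithms.*

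### 3.3 Certified Evaluator Bias

Let $\alpha_k\triangleq k+2-2^{-k}$, so that $\alpha_0=1$. Choose the *phase* $k\ge1$ with $T^{\alpha_{k-1}}\le n\le T^{\alpha_k}$, and put
$$u\triangleq\Big(\frac{T^{k+3}}n\Big)^{1/(2^k+1)}.\tag{2}$$
At a boundary, both choices of $k$ give the same $u$. The phase condition is equivalent to
$$u^{2^{k-1}}\le T\le u^{2^k}.\tag{3}$$

**Pessimistic Concave Evaluator.** Following the pessimism principle of offline RL (Jin et al., 2021), define
$$\underline f(x)\triangleq\min\{\tilde f(x):\ \tilde f\in\mathcal F,\ \tilde f(X_i)=Y_i\ \forall i\},\qquad \hat x\in\arg\max_{\mathcal K}\underline f.$$
This evaluator is concave, fits the labels exactly, and never overestimates the reward. Since $f(\hat x)\ge\underline f(\hat x)\ge\underline f(z)$, every $z\in\mathcal K$ satisfies
$$f(z)-f(\hat x)\le f(z)-\underline f(z)\le2T\,\mathrm{Bias}(z).\tag{4}$$

**Theorem 3 (Certified Bias and Gap).** *In the setting of Section 2.1 with exact labels,*
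$$\frac{c}{\ell^2}\cdot\frac un\ \le\ \mathcal B(n,T),\ \mathcal C(n,T)\ \le\ C\ell^4\cdot\frac un .$$
*The constants do not depend on $k$. The pessimistic concave evaluator attains the upper bounds. The lower bound also holds for $\mathbb E_X\sup_f\mathbb E_{\hat x}\mathrm{Gap}(f,\hat x)$, for every method.*

Appendix B.4 contains the proof. Table 1 lists the first phases.

*Table 1: Rates with exact labels, up to logarithmic factors.*

| Phase | Number of logs | Certified rate $u/n$ | Minimax gap |
|---|---|---|---|
| 1 | $T\le n\le T^{5/2}$ | $(T/n)^{4/3}$ | $(T/n)^{5/3}$ |
| 2 | $T^{5/2}\le n\le T^{15/4}$ | $T/n^{6/5}$ | $1/n$ |
| 3 | $T^{15/4}\le n\le T^{39/8}$ | $T^{2/3}/n^{10/9}$ | $1/n$ |
| 4 | $T^{39/8}\le n\le T^{95/16}$ | $T^{7/17}/n^{18/17}$ | $1/n$ |

**Theoretical Result Analysis.** For $n=T^\alpha$ with any fixed $\alpha>1$, the certified rate exceeds the minimax gap by a power of $T$. At $n=T^{5/2}$, the factor is $\sqrt T$ up to logarithms.

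Informally, the phases count rounds of cancellation. Moving the best spend of many steps by $u/n$ disturbs the labels. Narrow bumps at other steps cancel this disturbance, but they touch further logs, whose labels must be corrected in turn. Since slopes are bounded, the widths of the bumps must grow as $u^2/n,\ u^4/n,\ u^8/n,\dots$.

Round $j$ multiplies the squared Euclidean norm of the disturbance by $u^{2^j}/T$, so by Eq. 3 only the first $k-1$ rounds help. The remainder can be removed exactly once its squared norm is about $T^5/n^3$. This balance gives Eq. 2.

**Remark 2.** *The hard markets of Theorem 3 depend on the logged plans, as Definition 3 permits. Those of Theorem 2 do not. The upper bounds of Theorem 3 are uniform over markets, but the plan $z$ is chosen independently of the logs. For example, $z$ may be the optimal plan of any fixed market. We do not prove an upper bound that is also uniform over $z$.*

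## 4 Conclusions

Under independent uniform logging, the concavity of second-price rewards replaces a non-vanishing sub-optimality bound by the rate $(T/n)^{5/3}+1/n$ for exact labels. Guarantees valid for all markets at once follow a slower rate with infinitely many phases. Both rates are optimal up to logarithms among methods that use only spend trajectories and total rewards.

The results are information-theoretic, and the method behind Theorem 2 searches an exponentially large net. Correlated logging, controller error and the exact logarithmic factors remain open.

## A Related Works

### A.1 Generative Auto-bidding and Trajectory-Level Supervision

Guo et al. (2024) introduce diffusion planning for auto-bidding, and Mou et al. (2025) add the evaluator studied here. Yao et al. (2026) analyze why return-guided diffusion stalls near the boundary of its data. Yang et al. (2026) model market responses and bound the loss from using a single multiplier. These analyses concern particular methods, whereas our lower bounds cover all methods with the same observations.

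Jia et al. (2025) show that, under coverage assumptions, total rewards can replace per-step rewards at a cost polynomial in the horizon. The closest work is Ren & Xie (2026). They obtain the rate $\tilde\Theta(T^2/\sqrt n)$ for unnormalized returns, with noisy labels and constant concentrability. They note that their analysis does not give the minimax rate for exact returns. Theorem 2 gives this rate for the auction model, though not for general Markov decision processes.

### A.2 Additive Models and Recovery from Random Samples

Noisy additive models are well studied, for regression (Stone, 1985; Ferrere et al., 2026) and for optimization with adaptive queries (Akhavan & Tsybakov, 2025). Wahl (2014) studies the estimation of one component among many nuisance components. The term $(\sigma^2/n)^{1/3}$ in Theorem 2 is the usual univariate Lipschitz rate. Our contribution concerns the terms that remain at $\sigma=0$.

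Hinrichs et al. (2019) study the expected radius of random information for Lipschitz and Sobolev classes in fixed dimension. Our phases appear only when the dimension grows with $n$. Separations between guarantees for each signal and for all signals are familiar in compressed sensing (Cohen et al., 2009).

Our proofs borrow several ideas. Many weak features act like noise, as in benign overfitting (Bartlett et al., 2020). Lemma 3 resembles CountSketch (Charikar et al., 2002). The upper bound of Theorem 3 combines backfitting (Buja et al., 1989) with the golfing scheme of Gross (2011), which corrects a residual on fresh batches. The additional ingredient, in both directions, is the repeated squaring of scales.

## B Theoretical Proofs

We use Hoeffding's and Chernoff's inequalities, together with the following results.

- **Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). Let $Z$ be a sum of independent centered variables bounded by $b$, with total variance at most $v$. Then $|Z|\le C(\sqrt{va}+ba)$ with probability at least $1-2e^{-a}$. For $q$ such sums, possibly dependent, $\mathbb E\max|Z|\le C(\sqrt{v\ln 2q}+b\ln 2q)$.
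- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $W_t$ be independent $n\times n$ matrices with $0\preceq W_t\preceq RI$ and $\sum\mathbb EW_t\succeq aI$. Then $\sum W_t\succeq(a/2)I$ with probability at least $1-ne^{-a/(8R)}$.
- **Entropy of concave functions** (Bronshtein, 1976). For every $\eta>0$, the class of components allowed in Definition 1 contains a sup-norm $\eta$-net of size at most $\exp(C\eta^{-1/2})$.

We call $(X_{it})_i$ *column $t$* of the logs. The columns are independent.

### B.1 Proof of Theorem 1

Draw independent uniform signs $\omega_1,\omega_3,\dots$, and set $\omega_{2p}=-\omega_{2p-1}$. The function
$$f_\omega(x)=\tfrac12\sum_tx_t+\tfrac12\big[\langle\omega,x\rangle-T/8\big]_+$$
belongs to the stated class. For each fixed $x\in[0,1]^T$, Hoeffding's inequality gives $\mathbb P(\langle\omega,x\rangle>T/8)\le e^{-T/64}$.

Run the method on the labels $\frac12\sum_tX_{it}$. With probability at least $1-(n+1)e^{-T/64}$, the bracket vanishes at all logs and at the resulting output. On this event the method gives the same output for $f_\omega$, and that output has value at most $3T/8$. The feasible plan $z_t=3/4+\omega_t/4$ has value $3T/8+T/16$. Averaging over $\omega$ proves the claim. ∎

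### B.2 Construction of the Hard Markets

Let $\zeta$ be the odd function that equals $v$ on $[0,1]$, $2-v$ on $[1,2]$, and $0$ on $[2,\infty)$. Write $\mathrm V(\cdot)$ for the total variation of a function. Then
$$\int\zeta=0,\qquad\int|\zeta|=2,\qquad\int\zeta^2=\tfrac43,\qquad\sup|\zeta'|=1,\qquad\mathrm V(\zeta')=6.$$
For a continuous piecewise-linear $g$ on $[0,1]$, let $\|g\|_*\triangleq\sup|g'|+\mathrm V(g')$.

Fix $w\in(0,1/8]$, and put $\zeta_w(x)\triangleq w\,\zeta((x-3/4)/w)$. Let $P\triangleq\lfloor T/4\rfloor\ge T/8$. Steps $1,\dots,2P$ are *decision steps*, and they carry signs with $\omega_{2p}=-\omega_{2p-1}$. The remaining steps, at least $T/2$ of them, are *masking steps*.

At a decision step, define
$$F_t(x)=-\tfrac18\big[|x-\tfrac34|-w\big]_+-\tfrac18\big[|x-\tfrac34|-2w\big]_++\tfrac1{16}\omega_t\zeta_w(x).$$
At a masking step, define
$$F_t(x)=-\tfrac18|x-\tfrac34|+G_t(x).$$
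In both cases, set $f_t(x)=x/2+F_t(x)-F_t(0)$. Let the plan $z^\omega$ equal $3/4+\omega_tw$ at decision steps and $3/4$ at masking steps.

**Lemma 1 (Hard Markets).** *Suppose each $G_t$ is concave and piecewise linear, with slopes in $[-1/8,1/8]$. Then $f\in\mathcal F$, all its slopes lie in $[1/4,3/4]$, and every $x\in\mathcal K$ satisfies*
$$f(z^\omega)-f(x)\ge\frac1{16}\sum_{t\le2P}|x_t-z^\omega_t|.\tag{5}$$

*Proof.* At a decision step with $\omega_t=1$, the successive slopes of $F_t$ are $\frac14,\frac1{16},\frac1{16},-\frac3{16},-\frac14$, and the sign changes at $3/4+w$. The case $\omega_t=-1$ is the mirror image. At a masking step, $F_t$ is concave, has slopes in $[-1/4,1/4]$, and is maximal at $3/4$. Finally, $\sum_tz_t^\omega=3T/4\ge\sum_tx_t$. Summing over the steps gives Eq. 5. ∎

The next lemma shows that the masking steps can reproduce any small label vector. Let $m\triangleq\lceil C_1n\ell/T\rceil$ and divide $[0,1]$ into $m$ equal bins. The function $\psi_b(x)\triangleq\zeta(4mx-4b+2)$ is supported on bin $b$ and is odd about its midpoint. It satisfies $\sup|\psi_b'|=4m$ and $\mathrm V(\psi'_b)\le24m$. Let $A_t$ be the $n\times m$ matrix with entries $\psi_b(X_{it})$.

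**Lemma 2 (Dense Masking).** *There are constants $C_0,C_1$ with the following property. Suppose $T\ge C_0\ell^2$. Fix a set $\mathcal S$ of at least $T/4$ steps and a vector $e\in\mathbb R^n$. With probability at least $1-n^{-7}$:*

*(a) $\Sigma\triangleq\sum_{t\in\mathcal S}A_tA_t^\top\succeq(T/40)I$.*

*(b) There are piecewise-linear functions $g_t$, $t\in\mathcal S$, with $g_t(0)=0$, such that*
$$\sum_{t\in\mathcal S}g_t(X_{it})=e_i\ \ \forall i,\qquad\|g_t\|_*\le C\ell^2n^{3/2}T^{-5/2}\|e\|_2.$$

*Proof.* We first choose $C_1$ large and then $C_0$ large. This ensures $m\le n$ and $R\triangleq6T/(C_1\ell)\ge20\ell$.

(a) Each $\psi_b$ has mean zero, so $\mathbb EA_tA_t^\top=I/3$. The columns of $A_t$ have disjoint supports, so $\|A_t\|^2$ is at most the largest bin count. Each count has mean at most $R/6$, and it exceeds $R$ with probability at most $2^{-R}\le n^{-13}$.

Let $W_t=A_tA_t^\top$ if all counts in column $t$ are at most $R$, and let $W_t=0$ otherwise. Since $\|A_t\|^2\le n$ always, we have $\mathbb EW_t\succeq I/4$. Apply matrix Chernoff to each set $\mathcal S\setminus\{t\}$, with $a=T/20$. Outside an event of probability $2n^{-9}$, we obtain
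$$\Sigma_{-t}\triangleq\Sigma-A_tA_t^\top\succeq(T/40)I\quad\text{for all }t\in\mathcal S.$$

(b) Put $\xi_t=A_t^\top\Sigma^{-1}e$ and $g_t=\sum_b\xi_{tb}\psi_b$. Then $\sum_tA_t\xi_t=e$, which is the required interpolation. With $v=\Sigma_{-t}^{-1}e$, we have
$$(I+A_t^\top\Sigma_{-t}^{-1}A_t)\,\xi_t=A_t^\top v.$$
Hence $\|\xi_t\|_2\le\|A_t^\top v\|_2$.

The vector $v$ does not depend on column $t$. Condition on the other columns, on the bin of each $X_{it}$, and on the magnitudes of the entries of $A_t$. The signs of the nonzero entries are then independent and uniform. By Hoeffding's inequality,
$$(A_t^\top v)_b^2\le20\ell\sum_{i:\,X_{it}\in\text{bin }b}v_i^2$$
except with probability $2n^{-10}$.

A union bound over $t$ and $b$, together with $\|v\|_2\le40\|e\|_2/T$, gives $\|\xi_t\|_2\le C\sqrt\ell\,\|e\|_2/T$. Finally, $\|g_t\|_*\le28m\|\xi_t\|_1\le28m^{3/2}\|\xi_t\|_2$. ∎

### B.3 Proof of Theorem 2

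#### B.3.1 Lower Bound

We use Assouad's method (Tsybakov, 2009). Give the $P$ pairs independent uniform signs. Condition on the logs and on all pairs except $p$. Let $\mathrm{TV}_p$ be the total variation distance between the two resulting label laws.

The two values of $z^\omega_{2p}$ are $2w$ apart, so $\mathbb E|\hat x_{2p}-z^\omega_{2p}|\ge w(1-\mathbb E\,\mathrm{TV}_p)$. Therefore, if $\mathbb E\,\mathrm{TV}_p\le1/2$ for all $p$, then
$$\mathbb E\,\frac1{16T}\sum_{t\le2P}|\hat x_t-z_t^\omega|\ge\frac{Pw}{32T}\ge\frac w{256}.\tag{6}$$

Flipping pair $p$ shifts the labels by $\pm d$, where $d_i=(\zeta_w(X_{i,2p-1})-\zeta_w(X_{i,2p}))/8$. We have
$$\mathbb P(d\ne0)\le8nw,\qquad\mathbb E\|d\|_2^2\le nw^3.$$
Two Gaussians with mean difference $d$ and a common covariance $\succeq aI$ have total variation distance at most $\|d\|_2/(2\sqrt a)$. We make three choices of $w$.

**Case 1: unobserved spends.** Take $G_t=0$ and $w=1/(16n)$. Then $\mathbb E\,\mathrm{TV}_p\le1/2$, and Eqs. 5–6 give $\mathcal R\ge c/n$.

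**Case 2: label noise.** For $\sigma>0$, take $G_t=0$ and $w=\min\{1/8,(\sigma^2/n)^{1/3}\}$. Then $\mathbb E\,\mathrm{TV}_p\le\sqrt{nw^3}/(2\sigma)\le1/2$, so $\mathcal R\ge w/256$.

**Case 3: masking.** If $T<C_0\ell^2$, then $(T/(n\ell))^{5/3}\le C/n$, and Case 1 suffices. Otherwise, put $\Lambda=\sqrt{20\ell}$ and $\gamma=1/(224m^2\Lambda)$.

Let $G$ be the concave function with $G(0)=G'(0+)=0$ whose second derivative, as a measure on $(0,1)$, is $-\gamma\Lambda\sum_b|\psi_b''|$. At every masking step, take
$$G_t=G+\gamma\sum_b\xi_{tb}\psi_b,$$
where the $\xi_{tb}$ are independent standard Gaussians. This prior does not depend on the logs.

With probability at least $1-2n^{-8}$, all $|\xi_{tb}|\le\Lambda$. Each $G_t$ is then concave, with slopes of magnitude at most $28m^2\gamma\Lambda=1/8$, so Lemma 1 applies.

Extend the method arbitrarily to all label vectors, and keep the untruncated prior. Given the logs and the signs, the labels are Gaussian with covariance $\gamma^2\Sigma+\sigma^2I$, where $\mathcal S$ is the set of masking steps. Choose $w^3=\gamma^2T/(160n)$. By Lemma 2(a),
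$$\mathbb E\,\mathrm{TV}_p\le\frac{\sqrt{40nw^3}}{2\gamma\sqrt T}+n^{-7}\le\frac12.$$
The loss in Eq. 6 is at most 1, so discarding the invalid markets gives $\mathcal R\ge w/256-2n^{-8}$. Case 1 shows that $2n^{-8}\le C\mathcal R$. Hence $\mathcal R\ge cw\ge c\,(T/(n\ell))^{5/3}$.

The largest of the three bounds is at least $c\,\ell^{-5/3}\Psi$.

#### B.3.2 Upper Bound

**(1) Coarse fit.** Form $N=\lfloor n/4\rfloor$ disjoint pairs of observations. Take $\eta=C(T/n)^2$, with $C$ so large that the product of the $T$ componentwise $\eta$-nets has at most $e^{N/256}$ elements. Put $\rho^2=32(T\eta^2+\sigma^2)$.

For a net element $\tilde f$ and independent observations $(X,Y)$ and $(X',Y')$, define
$$p(\tilde f)\triangleq\mathbb P\big(|Y-\tilde f(X)-Y'+\tilde f(X')|>\rho\big).$$
By Chebyshev's inequality, an element whose components are within $\eta$ of those of $f$ has $p\le1/16$.

Let $\hat f$ minimize the empirical version of $p$ over the net. With probability at least $1-2e^{-N/256}$, all empirical values are within $1/16$ of their means. On this event $p(\hat f)\le1/4$. We condition on such an $\hat f$ and write $g_t=f_t-\hat f_t$, which is 1-Lipschitz.

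**(2) Dithered residuals.** At least $n/2$ observations remain. For each of them, form $Z_i=Y_i-\hat f(X_i)+U_i$, with independent $U_i$ uniform on $[-10\rho,10\rho]$. For every step $t$, we can write
$$Z_i=g_t(X_{it})+V_{it}+U_i,$$
where $V_{it}$ is independent of $X_{it}$.

Conditioning on $(X',Y',X_t)$ in the definition of $p(\hat f)$ yields a number $b_t$ with $\mathbb P(|V_{it}-b_t|\le\rho)\ge3/4$. Hence $V_{it}+U_i$ has density at least $3/(80\rho)$ within distance $9\rho$ of $b_t$. Since $16\cdot3/80>1/2$, its median $\beta_t$ is within $7\rho$ of $b_t$. The density bound therefore holds within $2\rho$ of $\beta_t$.

By Hoeffding's inequality, the median of $q\ge C\ell$ independent copies is within $C\rho\sqrt{\ell/q}$ of $\beta_t$, except with probability $n^{-4}$.

**(3) Local medians.** Let $h_0=(\rho^2\ell/n)^{1/3}+C\ell/n$. If $h_0>1$, the trivial bound $\mathrm{Gap}\le1$ suffices. Otherwise, divide $[0,1]$ into equal bins of width $h\in[h_0,2h_0]$. Let $\hat g_t(x)$ be the median of those $Z_i$ for which $X_{it}$ lies in the bin of $x$.

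With probability at least $1-C/n$, every bin of every column contains at least $nh/4$ of these observations, and
$$|\hat g_t(x)-g_t(x)-\beta_t|\le h+C\rho\sqrt{\ell/(nh)}\le Ch\quad\text{for all }t,x.$$
Thus $\hat f+\sum_t\hat g_t$ is uniformly within $CTh$ of $f+\sum_t\beta_t$. Output a plan that maximizes it over $\mathcal K$ to within $h$. This plan has gap at most $Ch$, and all failure events together contribute at most $C/n$. Since $\rho^2\le C(T^5/n^4+\sigma^2)$, we conclude that $\mathcal R\le C\ell\Psi$. ∎

### B.4 Proof of Theorem 3

#### B.4.1 Lower Bound

**Lemma 3 (Sparse Masking).** *Fix $e\in\mathbb R^n$, a width $0<h\le1/4$, and a set of $T'$ steps. There are piecewise-linear functions $g_t$ for these steps, depending only on $e$ and on their columns, with $g_t(0)=0$ and $\|g_t\|_*\le7\|e\|_1/(T'h)$. The residual $e'_i=e_i-\sum_tg_t(X_{it})$ satisfies*
$$\mathbb E\|e'\|_1\le4nh\|e\|_1,\qquad\mathbb E\|e'\|_2^2\le\frac{6nh}{T'}\|e\|_2^2.$$

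*Proof.* Let $\varphi$ be the 1-periodic function obtained by summing the integer translates of $v\mapsto\zeta(v/h+1)$. Then $\varphi(0)=1$. Over one period, $\int\varphi=0$, $\int|\varphi|=2h$ and $\int\varphi^2=4h/3$. Define
$$g_t(x)=\frac1{T'}\sum_ie_i\big[\varphi(x-X_{it})-\varphi(-X_{it})\big].$$
The bound on $\|g_t\|_*$ follows from the triangle inequality. The residual at log $l$ is
$$e'_l=-\frac1{T'}\sum_t\sum_{i\ne l}e_i\varphi(X_{lt}-X_{it})+\frac1{T'}\sum_t\sum_ie_i\varphi(-X_{it}).$$
The terms of the second double sum are independent and centered. So are those of the first, given $X_l$. Each of the two parts therefore has absolute mean at most $2h\|e\|_1$ and second moment at most $4h\|e\|_2^2/(3T')$. Summing over $l$ proves the lemma. ∎

Let $M=C_2\ell^2$, with $C_2\ge C_0$ large, and set
$$w=\begin{cases}u/(Mn)&\text{if }u>M,\\ 1/(16n)&\text{if }u\le M.\end{cases}$$
In both cases $w\ge cu/(n\ell^2)$, so it suffices to prove lower bounds of order $w$. Fix any admissible signs $\omega$.

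**(1) The case $u\le M$.** Call a pair *unseen* if no logged spend at either of its steps lies in the support of $\zeta_w$. Each pair is unseen with probability at least $1/2$. Take $G_t=0$, and let $\tilde f$ be obtained from $f$ by flipping all unseen pairs.

The two markets have equal labels, and each unseen pair contributes $w/4$ to $f(z^\omega)-\tilde f(z^\omega)$. Hence $\mathcal B\ge Pw/(16T)\ge cw$. Both gap criteria are at least $\mathcal R(n,T,0)\ge c/n$, as one sees by fixing $f$ and taking $z$ to be its optimal plan.

**(2) Setup for $u>M$.** Eq. 3 gives $T\ge u>M$ and $k\le2^{k-1}\le\log_2T\le2\ell$. Among the masking steps, reserve a set $\mathcal S$ of $\lceil T/4\rceil$ steps. Reserve also $k-1$ further disjoint groups, each of size $T'=\lfloor T/(8k)\rfloor\ge T/(16k)$.

Our goal is to reproduce, at the masking steps, the vector
$$e^{(1)}_i=\frac1{16}\sum_{t\le2P}\omega_t\zeta_w(X_{it}).$$
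Its summands are independent and centered, and
$$\mathbb E\|e^{(1)}\|_1\le nTw^2,\qquad\mathbb E\|e^{(1)}\|_2^2\le nTw^3.$$

**(3) Repeated cancellation.** We construct residuals $e^{(1)},\dots,e^{(k)}$ satisfying
$$\|e^{(j)}\|_1\le\frac{T'u^{2^j}}{56Mn},\qquad\|e^{(j)}\|_2^2\le\frac{20\,T^{2-j}u^{2^j+1}}{M^3n^2}.\tag{7}$$
For $j=1$, apply Markov's inequality twice with factor 20. Since $M\ge1120\,T/T'$, Eq. 7 holds with probability at least $9/10$.

Suppose Eq. 7 holds for some $j<k$. The columns of group $j$ are independent of $e^{(j)}$. Apply Lemma 3 to this group with $h=u^{2^j}/(Mn)$, which is at most $1/4$ by Eq. 3. The resulting functions satisfy $\|g_t\|_*\le1/8$. Let $e^{(j+1)}$ be the residual.

Apply Markov's inequality twice with factor $20k$. Except with probability $1/(10k)$, the $\ell_1$ norm and the squared $\ell_2$ norm are multiplied by at most
$$\frac{80k\,u^{2^j}}M\le u^{2^j}\qquad\text{and}\qquad\frac{1920k^2u^{2^j}}{MT}\le\frac{u^{2^j}}T,$$
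respectively. This gives Eq. 7 for $j+1$. All rounds succeed with probability at least $4/5$.

**(4) Exact removal.** By Eqs. 2 and 7, $\|e^{(k)}\|_2^2\le20T^5/(Mn)^3$. The columns in $\mathcal S$ are independent of $e^{(k)}$. Lemma 2(b) reproduces this vector exactly, with $\|g_t\|_*\le C\ell^2M^{-3/2}\le1/8$.

Set $g_t=0$ at unused masking steps. With probability at least $1/2$, we now have $\sum_tg_t(X_{it})=e_i^{(1)}$ for all $i$, and $\|g_t\|_*\le1/8$ for all $t$.

**(5) Two indistinguishable markets.** Define $H_t$ by $H_t''=-|g_t''|$ and $H_t(0)=H_t'(0+)=0$. Both functions $H_t\pm g_t$ are concave, with slopes in $[-1/8,1/8]$. Let $f^\pm$ be the market with signs $\pm\omega$ and $G_t=H_t\mp g_t$. The difference
$$\Delta(x)\triangleq f^+(x)-f^-(x)=\frac18\sum_{t\le2P}\omega_t\zeta_w(x_t)-2\sum_{t>2P}g_t(x_t)$$
vanishes at every log. Moreover, $\Delta(z^\omega)-\Delta(z^{-\omega})=Pw/2$. Hence
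$$\mathrm{Bias}(z^\omega)+\mathrm{Bias}(z^{-\omega})\ge\frac{Pw}{4T}.$$

Every method has the same output law on the two markets. By Eq. 5, every output satisfies
$$\big[f^+(z^\omega)-f^+(\hat x)\big]+\big[f^-(z^{-\omega})-f^-(\hat x)\big]\ge Pw/4.$$
The plans $z^{\pm\omega}$ do not depend on the logs, and they are optimal for $f^\pm$. Taking expectations proves all three lower bounds.

#### B.4.2 Upper Bound

Let $\mathcal G=\mathcal F-\mathcal F$. Every $g=\sum_tg_t\in\mathcal G$ satisfies $g_t(0)=0$, $|g_t'|\le1$ and $\mathrm V(g_t')\le2$. By Eq. 4, it suffices to prove that each fixed $z$ satisfies
$$\mathbb E\sup\big\{|g(z)|:\ g\in\mathcal G,\ g(X_i)=0\ \forall i\big\}\le CT\ell^4u/n.\tag{8}$$

A *residual* is a tuple $\mu=(\mu_t)_{t\le T}$ of finite signed measures on $[0,1]$, each of total mass zero. It acts on $\mathcal G$ by $\mu(g)=\sum_t\int g_t\,d\mu_t$.

Consider a partition of $[0,1]$ into equal bins of width $h$. For a bin $I$ with left endpoint $a$, let
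$$v_I(x)=\mathbf 1_I(x)\Big(1,\frac{x-a}h\Big)^{\!\top},\qquad b_{t,I}=\int v_I\,d\mu_t .$$
We measure a residual in two ways:
$$S_h(\mu)^2\triangleq\sum_{t,I}\|b_{t,I}\|_2^2,\qquad D_h(\mu)\triangleq\max_t\ \sup_E|\mu_t(E)|,$$
where $E$ ranges over intervals contained in a single bin. Each coordinate of $v_I$ is an average of indicators of such intervals, so $\|b_{t,I}\|_2\le2D_h(\mu)$.

**Lemma 4 (One Correction Round).** *Fix a residual $\mu$, and draw a fresh batch of $N\le n$ logs. Let $h,h'$ be bin widths such that $\kappa\triangleq Nh$ and $Nh'$ are at least a sufficiently large constant times $\ell^2$. Write $S=S_h(\mu)$ and $D=D_h(\mu)$. There is a residual $\mu'$, depending only on $\mu$ and the batch, with the following properties.*

*(a) With probability at least $1-n^{-8}$, every $g\in\mathcal G$ that vanishes on the batch satisfies $|\mu(g)-\mu'(g)|\le CThD$.*

*(b) $\mathbb E\,S_{h'}(\mu')^2\le CTS^2/\kappa$.*

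*(c) $\mathbb E\,D_{h'}(\mu')\le CS\sqrt{\ell h'/\kappa}+C\ell^2D/\kappa$.*

*Proof.* **Weights.** Let $\Gamma_{t,I}=\sum_{i\le N}v_I(X_{it})v_I(X_{it})^\top$. Its mean is $\kappa\left(\begin{smallmatrix}1&1/2\\1/2&1/3\end{smallmatrix}\right)$, whose least eigenvalue exceeds $\kappa/20$.

Call column $t$ *regular* if each of its bins contains at most $2\kappa$ points and each $\Gamma_{t,I}$ has least eigenvalue at least $\kappa/40$. By Bernstein's inequality for the matrix entries and a union bound, all columns are regular with probability at least $1-n^{-8}$.

For a regular column, set
$$\lambda_{ti}=\sum_Ib_{t,I}^\top\Gamma_{t,I}^{-1}v_I(X_{it}),$$
so that $\sum_i\lambda_{ti}v_I(X_{it})=b_{t,I}$ for every bin. For an irregular column, set $\lambda_t=0$. In both cases,
$$\sum_i\lambda_{ti}=0,\qquad|\lambda_{ti}|\le\frac{CD}\kappa,\qquad\sum_t\|\lambda_t\|_2^2\le\frac{40S^2}\kappa.\tag{9}$$
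The first identity holds because $\mu_t$ has mass zero. The last bound holds because $\|\lambda_t\|_2^2=\sum_Ib_{t,I}^\top\Gamma_{t,I}^{-1}b_{t,I}$ for a regular column.

The vectors $\lambda_t$ are independent, and each has exchangeable entries. Hence $\mathbb E\lambda_{ti}=0$ and $\mathbb E\lambda_{ti}^2=\mathbb E\|\lambda_t\|_2^2/N$. For each step $s$, define
$$\Lambda_s=\sum_{t\ne s}\lambda_t,\qquad\mu'_s=-\sum_i\Lambda_{si}\,\delta_{X_{is}}.$$
The vector $\Lambda_s$ is independent of column $s$, and its entries sum to zero. Thus $\mu'$ is a residual, and every bounded function $\phi$ satisfies
$$\int\phi\,d\mu'_s=-\sum_i\Lambda_{si}\Big(\phi(X_{is})-\int_0^1\phi\Big).\tag{10}$$

**Part (a).** Suppose all columns are regular, and put $\nu_t=\mu_t-\sum_i\lambda_{ti}\delta_{X_{it}}$. Expanding the identity $\sum_i(\sum_t\lambda_{ti})\,g(X_i)=0$ gives
$$\mu(g)-\mu'(g)=\sum_t\int g_t\,d\nu_t.$$
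On each bin, $\nu_t$ annihilates affine functions. By Eq. 9 and regularity, $|\nu_t(E)|\le CD$ for every interval $E$ within a bin.

On a bin $I$, the function $g_t$ equals an affine function plus $\int_{\operatorname{int}I}[x-a]_+\,dg_t'(a)$. For $a\in I$,
$$\Big|\int_I[x-a]_+\,d\nu_t(x)\Big|=\Big|\int_a^{\sup I}\nu_t\big(I\cap(b,\infty)\big)\,db\Big|\le ChD.$$
Since $\mathrm V(g_t')\le2$, summing over bins and steps proves (a).

**Part (b).** Condition on $\Lambda_s$, and apply Eq. 10 to the functions $v_I$ of the partition of width $h'$. This gives
$$\mathbb E\sum_I\Big\|\int v_I\,d\mu'_s\Big\|_2^2\le2\,\mathbb E\|\Lambda_s\|_2^2\le80S^2/\kappa.$$
The last step uses Eq. 9 and the fact that the $\lambda_t$ are independent and centered. Summing over $s$ proves (b).

**Part (c).** Divide each bin of width $h'$ into $n$ equal cells. At most $n^3$ intervals are unions of consecutive cells within a bin. For each such interval and each $s$, apply Bernstein's inequality to Eq. 10, conditionally on $\Lambda_s$. The variance is at most $h'\|\Lambda_s\|_2^2$, and the terms are bounded by $\|\Lambda_s\|_\infty$.

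Any other interval within a bin differs from one of these, or from the empty set, by parts of at most two cells. Each cell count has mean at most 1, so all cell counts are at most $C\ell$ except with probability $n^{-3}$. Consequently, with probability at least $1-n^{-2}$,
$$D_{h'}(\mu')\le C\sqrt{\ell h'}\max_s\|\Lambda_s\|_2+C\ell\max_s\|\Lambda_s\|_\infty.$$
We always have $D_{h'}(\mu')\le Cn^2D/\kappa$, so the exceptional event contributes at most $CD/\kappa$ to the expectation.

Eq. 9 and the maximal form of Bernstein's inequality give
$$\mathbb E\max_s\|\Lambda_s\|_2\le\mathbb E\Big\|\sum_t\lambda_t\Big\|_2+\mathbb E\max_s\|\lambda_s\|_2\le\frac{CS}{\sqrt\kappa},$$
$$\mathbb E\max_s\|\Lambda_s\|_\infty\le CS\sqrt{\frac\ell{\kappa N}}+\frac{C\ell D}\kappa.$$
Combining these bounds with $\ell^2\le Nh'$ proves (c). ∎

We now prove Eq. 8 by iterating Lemma 4.

**(1) Batches.** Let $Q=\lceil10\ell\rceil$, $N=\lfloor(n-1)/Q\rfloor$ and $M=C_3\ell^2$, with $C_3$ large.

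Suppose first that $N<MT$, so that $n\le CT\ell^3$. If $k=1$, then $u/n=(T/n)^{4/3}\ge c\ell^{-4}$. If $k\ge2$, then $T\le n^{2/5}$, so $n$ is bounded by an absolute constant, while $u\ge1$. In both cases Eq. 8 follows from $|g|\le T$.

Assume from now on that $N\ge MT$. Set $X_n$ aside, and form $Q$ disjoint batches of size $N$ from the other logs. Note that $n/N\le C\ell$.

**(2) Scales.** For $j\ge1$, let
$$a_j=\min\{T,u^{2^{j-1}}\},\qquad h_j=\frac1{\lfloor N/(Ma_j)\rfloor},\qquad\pi_j^2=\frac{T^j}{a_1\cdots a_{j-1}}.$$
Then $Ma_j\le Nh_j\le2Ma_j$ and $a_{j+1}\le a_j^2$. The sequence $\pi_j$ is nondecreasing, because $a_j\le T$.

By Eq. 3, $a_j=u^{2^{j-1}}$ for $j\le k$, and $a_j=T$ for $j>k$. Hence $\pi_j$ is constant from $j=k+1$ onward, and Eq. 2 gives
$$\pi_j^2\le\frac{T^{k+1}}{u^{2^k-1}}=\frac{nu^2}{T^2}\quad\text{for all }j.\tag{11}$$

**(3) Iteration.** Start from $\mu^{(1)}_t=\delta_{z_t}-\delta_{X_{nt}}$. Every $g$ in Eq. 8 satisfies $\mu^{(1)}(g)=g(z)$. Obtain $\mu^{(j+1)}$ from $\mu^{(j)}$ by Lemma 4, using batch $j$ and the widths $h_j,h_{j+1}$. Write $S_j=S_{h_j}(\mu^{(j)})$ and $D_j=D_{h_j}(\mu^{(j)})$. Initially, $S_1^2\le4T$ and $D_1\le1$.

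For large $C_3$, Lemma 4(b) gives $\mathbb ES_{j+1}^2\le\frac T{16a_j}\mathbb ES_j^2$. Therefore $\mathbb ES_j\le8\cdot4^{-j}\pi_j$.

Put $d_j=a_j\mathbb ED_j$. Lemma 4(c) gives
$$d_{j+1}\le C4^{-j}\sqrt{\frac\ell N}\;\frac{a_{j+1}^{3/2}\,\pi_j}{\sqrt{a_j}}+\frac{C\ell^2}M\cdot\frac{a_{j+1}}{a_j^2}\,d_j.$$
We have $\pi_j/\sqrt{a_j}=\pi_{j+1}/\sqrt T$ and $a_{j+1}\le T$. By Eq. 11,
$$\frac{a_{j+1}^{3/2}\pi_j}{\sqrt{a_j}}\le T\pi_{j+1}\le u\sqrt n.$$
Thus $d_{j+1}\le C\ell u\,4^{-j}+d_j/2$. Since $d_1\le u$, it follows that $d_j\le C\ell u\,2^{-j}$ for all $j\le Q+1$.

**(4) Total error.** Outside an event of probability $Qn^{-8}$, Lemma 4(a) holds in every round. All $g$ in Eq. 8 then satisfy
$$|g(z)|\le CT\sum_{j\le Q}h_jD_j+|\mu^{(Q+1)}(g)|.$$
The first term has expectation at most
$$CT\,\frac MN\sum_jd_j\le\frac{CT\ell^4u}n.$$

For the second term, use $\int g_t\,d\mu_t=\int_0^1g_t'(a)\,\mu_t((a,1])\,da$. There are at most $n$ bins, so $|\mu^{(Q+1)}(g)|\le TnD_{Q+1}$. This has expectation at most $CTn\ell u\,2^{-Q}\le CT\ell u/n$.

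The exceptional event contributes at most $TQn^{-8}$. Adding the three contributions proves Eq. 8, and with it Theorem 3. ∎
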